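# Can Stackelberg Routing Prevent the Paradox of Vehicle Autonomy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous cars can platoon, and a central planner can choose their routes. With both advantages, one might expect the planner always to match the social cost that the network had when every car was human-driven. We show that this is false, and determine by how much. We study nonatomic routing with fixed demands, where an autonomous car counts as between $\mu$ and $1$ human-driven cars, depending on the link. We find the exact worst-case ratio of the optimal Stackelberg cost to the all-human equilibrium cost, for every class of continuous nondecreasing delay functions that contains the constants and is closed under scaling. Keeping the autonomous cars on their old routes achieves this guarantee. For affine latencies and a common autonomy fraction $\alpha$, the ratio has a closed form and is below $1.052$, while the corresponding ratio for the SCALE strategy is unbounded as $\mu\to0$. For polynomials of degree $p$ with nonnegative coefficients and fixed $\alpha,\mu\in(0,1)$, it has order $p/\ln p$. Even with a single origin/destination pair, harm can be unavoidable with affine latencies for every $\alpha,\mu\in(0,1)$, and the order $p/\ln p$ persists. On series-parallel networks with a single pair, harm can always be avoided.

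## I. Introduction

Platooning lets autonomous cars use less road space than human-driven cars [1], but the extra capacity need not reduce congestion. Mehr and Horowitz [2] showed that when all cars choose routes selfishly, making some of them autonomous can increase the total delay. We call this relative of Braess's paradox the *paradox of vehicle autonomy*. Its severity under selfish routing was bounded in [2], [3].

Motivated by the paradox, Kolarich and Mehr [4] let a planner route the autonomous cars, after which human drivers respond selfishly. They extended the SCALE strategy to this setting and compared its cost with the social optimum. The paradox, however, concerns a different benchmark: the network before automation. This leads to a question that, to our knowledge, has not been studied. *Can the planner always make the network at least as good as it was without autonomous cars? If not, how much harm is unavoidable?*

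In classical Stackelberg routing [5], [6], the answer is trivially yes, since the planner can reproduce the selfish equilibrium. The interest there is in when it can do strictly better [7]. Altruists who move simultaneously with selfish drivers can cause harm [8], [9], but an optimal leader cannot. Platooning removes the leader's fallback. An autonomous car that stays on its old route frees capacity, and human drivers reroute to use it.

We answer the question for networks of arbitrary geometry (Theorem 1). Suppose that latencies are affine, that a fraction $\alpha\in(0,1)$ of each origin/destination (O/D) demand is autonomous, and that every link has degree of asymmetry in $[\mu,1]$. Then the best factor that a planner can guarantee is exactly

$$
1+(1-\alpha)\,\frac{\sqrt{1-\alpha\mu}-\sqrt{1-\alpha}}{\sqrt{1-\alpha\mu}+3\sqrt{1-\alpha}}\;<\;1.052. \tag{1}
$$

The strategy that achieves it needs only the old equilibrium routes. For polynomial delays of degree $p$, we obtain the exact factor and show that it grows like $p/\ln p$.

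The worst-case examples have several O/D pairs, and most autonomous cars in them may have only one route. With a single O/D pair the planner is much freer, because it decides which routes to automate. We show that this freedom does not suffice. For every $\alpha,\mu\in(0,1)$, there is an affine single-pair network in which every strategy is harmful (Theorem 2), and polynomial delays again force a factor of order $p/\ln p$ (Theorem 3). On single-pair series-parallel networks, in contrast, the optimal cost is nonincreasing in $\alpha$ (Theorem 4).

Section II sets up the game, and Section III collects earlier results. Section IV treats arbitrary networks, Section V treats a single O/D pair, and Section VI concludes.

## II. Mixed-Autonomy Routing Games

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a directed graph with a set $\mathcal W$ of O/D pairs. Pair $w$ has demand $r_w>0$, of which a fraction $\alpha_w$ is autonomous. Flows are nonnegative vectors indexed by paths $P$, and a subscript $l$ denotes the total flow on link $l$. With autonomous flow $f^a_l$ and human-driven flow $f^h_l$, the latency of $l$ is

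$$
e_l(f^a_l,f^h_l)=g_l(\mu_l f^a_l+f^h_l).
$$

The *delay function* $g_l:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and we call its argument the *load*. The *degree of asymmetry* $\mu_l\in[\mu,1]$ is a fixed property of the link. Affine $g_l$ give the model of [4], and $g_l(v)=b_l+h_lv^p$ gives the model of [2]. The latency $e_P$ of a path is the sum of the latencies of its links.

A *Stackelberg strategy* is a flow $s$ that routes $\alpha_wr_w$ for each $w$. An *induced flow* $t$ routes the remaining demand, and uses only paths of least latency under $e_l(s_l,t_l)$. The social cost is

$$
C(s)=\sum_{l\in\mathcal L}(s_l+t_l)\,e_l(s_l,t_l).
$$

By Proposition 1 below, it does not depend on the choice of $t$.

**Definition 1.** The *baseline* is an equilibrium $x$ of the same network and demands with all cars human-driven. Its link latencies are $e^0_l=g_l(x_l)$, and its cost is $C_0=\sum_l x_le^0_l$, which we assume is positive. The *Stackelberg price of autonomy* of the instance is

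$$
R=\min_s \frac{C(s)}{C_0}.
$$

Thus $R>1$ means that the paradox occurs however the autonomous cars are routed.

**Definition 2.** The *MIMIC strategy* sets $s_P=\alpha_wx_P$ for each path $P$ of each pair $w$.

MIMIC scales the baseline. The SCALE strategy of [4], defined for a common fraction $\alpha_w=\alpha$, instead takes $\alpha$ times the total flow of a mixed-autonomy social optimum.

## III. Prior Work

Once $s$ is fixed, the human drivers play a single-class game, to which the following classical facts apply.

**Proposition 1** ([10], [11])**.** A single-class routing game with continuous nondecreasing latencies has an equilibrium, and all its equilibria have the same link latencies. A feasible flow $t$ with link latencies $e_l$ is an equilibrium if and only if $\sum_l e_l(t'_l-t_l)\ge0$ for every feasible flow $t'$.

*Remark.* A limit of equilibria is an equilibrium. Hence $C(s)$ and $C_0$ depend continuously on the strategy, the demands and the coefficients of polynomial delays. In particular, the minimum in Definition 1 is attained. Our examples use constant latencies, whereas [4] requires positive slopes. Giving those links sufficiently small positive slopes changes $R$ arbitrarily little.

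Earlier work gives upper bounds on $R$. For delays $b_l+h_lv^p$, Lazar, Coogan and Pedarsani [3, Proposition 1] showed that a selfish mixed-autonomy equilibrium costs at most

$$
\frac{\mu^{-p}}{1-p(p+1)^{-(p+1)/p}}\;C_0. \tag{2}
$$

The planner can reproduce such an equilibrium, so this factor bounds $R$. When all $\mu_l$ are equal, the factor $\mu^{-p}$ can be dropped [2]. The mixed-autonomy optimum costs at most $C_0$, so the affine price of anarchy bound of [4] also bounds $R$. That bound is finite only when $\alpha(1-\mu)>1-2\sqrt\mu$.

The single-pair lower bound of Bonifaci, Harks and Schäfer [6] holds against every strategy, but it is measured against the optimum. Their model has no platooning, so $R\le1$ in all its instances.

One of our constructions uses expanders.

**Proposition 2** ([12])**.** For every even $k\ge4$, there is a bipartite multigraph on $k$ vertices that is a union of three perfect matchings and whose second largest adjacency eigenvalue is at most $2\sqrt2$.

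By the standard eigenvalue bound on cuts, the number of edges leaving a vertex set $S$ in this graph is at least

$$
(3-2\sqrt2)\frac{|S|(k-|S|)}{k}\ \ge\ \frac{|S|(k-|S|)}{6k}. \tag{3}
$$

Our treatment of arbitrary networks follows Roughgarden's idea [13] of reducing a worst case to a very small network. It has three steps:

1. Compare the two equilibria through their variational inequalities, as in [14], [15].
2. Pair links that become slower with links that become faster, and bound the harm done by each pair.
3. Realize any such pair in a three-node network where no strategy avoids that harm.

The three-node topology is due to Fisk [16], and was used for selfish autonomous cars in [2, Example 5].

## IV. Stackelberg Routing in Arbitrary Networks

Fix $\mu\in(0,1)$ and a range $[\alpha_-,\alpha_+]\subseteq[0,1]$ for the autonomy fractions, with $\alpha_-<1$ and $\alpha_+>0$. Put

$$
\theta=\alpha_+(1-\mu),\qquad \beta=\frac1{1-\alpha_-}.
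$$

Let $\mathcal F$ be a class of delay functions that contains the nonnegative constants and is closed under $g(\cdot)\mapsto c\,g(c'\,\cdot)$ for $c,c'>0$. Call an instance *admissible* if $g_l\in\mathcal F$, $\mu_l\in[\mu,1]$ and $\alpha_w\in[\alpha_-,\alpha_+]$ for all $l$ and $w$. Define

$$
\begin{aligned}
A(y)&=\inf\{g(y): g\in\mathcal F,\ g(y+1)-g(y)=1\},\\
B(z)&=\inf\{g(z): g\in\mathcal F,\ g(z)-g((1-\theta)z+1)=1\},
\end{aligned}
$$

with $\inf\emptyset=\infty$. Note that $B\ge1$. Finally, let

$$
\rho=1+\sup_{y>z>0}\ \frac{y-z}{(y+\beta)A(y)+(z+\beta)B(z)}, \tag{4}
$$

where a quotient with infinite denominator is zero.

**Proposition 3.** In every admissible instance, the MIMIC strategy satisfies $C(s)\le\rho\,C_0$.

*Proof.* Assume $\rho<\infty$. Let $t$ be the induced flow, and write $e_l$ for the resulting latencies. Denote the changes in flow and latency by

$$
u_l=s_l+t_l-x_l,\qquad \delta_l=e_l-e^0_l.
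$$

Since $\alpha_-x_l\le s_l\le\alpha_+x_l$, we have $x_l\ge-\beta u_l$. The load on $l$ is $x_l+u_l-(1-\mu_l)s_l$, so

$$
g_l((1-\theta)x_l+u_l)\le e_l\le g_l(x_l+u_l) \qquad\text{whenever } u_l>0, \tag{5}
$$

and $\delta_l\le0$ whenever $u_l\le0$.

The flow $x-s$ is feasible for the human drivers, and $s+t$ is feasible in the baseline game. Proposition 1 therefore gives

$$
\sum_l e_lu_l\le0\le\sum_l e^0_lu_l. \tag{6}
$$

In particular, $\sum_l\delta_lu_l\le0$ and

$$
C(s)-C_0=\sum_l\delta_lx_l+\sum_le_lu_l\le\sum_l\delta_lx_l. \tag{7}
$$

Let $\mathcal L^+=\{l:\delta_l>0\}$ and $\mathcal L^-=\{l:\delta_l<0,\ u_l>0\}$. We may assume that $\mathcal L^+$ is nonempty, since otherwise (7) finishes the proof. We have $u_l>0$ on $\mathcal L^+$, and $\delta_lu_l\ge0$ outside $\mathcal L^-$. Hence there is $\kappa\in(0,1]$ such that

$$
W:=\sum_{\mathcal L^+}\delta_lu_l=-\kappa\sum_{\mathcal L^-}\delta_lu_l. \tag{8}
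$$

Set $\omega_l=\delta_lu_l$ on $\mathcal L^+$ and $\omega_l=-\kappa\delta_lu_l$ on $\mathcal L^-$. On both sets, put $y_l=x_l/u_l$ and $\lambda_l=e^0_l/|\delta_l|$. Then (7) yields

$$
C(s)-C_0\le\sum_{\mathcal L^+}\omega_ly_l-\sum_{\mathcal L^-}\omega_ly_l. \tag{9}
$$

Next we bound $C_0$ from below. The first inequality of (6) shows that

$$
\sum_{u_l\le0}e^0_lx_l\ \ge\ \beta\sum_{u_l\le0}e_l|u_l|\ \ge\ \beta\sum_{u_l>0}e_lu_l.
$$

Thus $C_0\ge\sum_{u_l>0}(e^0_lx_l+\beta e_lu_l)$. Each summand is nonnegative and equals $e^0_l(x_l+\beta u_l)+\beta\delta_lu_l$. Keep only the summands in $\mathcal L^+\cup\mathcal L^-$, and multiply those in $\mathcal L^-$ by $\kappa$. The terms $\beta\delta_lu_l$ cancel by (8), leaving

$$
C_0\ge\sum_{\mathcal L^+\cup\mathcal L^-}\omega_l(y_l+\beta)\lambda_l. \tag{10}
$$

For $l\in\mathcal L^+$, the number $\Gamma=g_l(x_l+u_l)-g_l(x_l)$ is at least $\delta_l$ by (5). The function $v\mapsto g_l(u_lv)/\Gamma$ is a candidate in the definition of $A(y_l)$, so $A(y_l)\le\lambda_l$.

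For $l\in\mathcal L^-$, take instead $\Gamma=g_l(x_l)-g_l((1-\theta)x_l+u_l)\ge|\delta_l|$. This forces $y_l>0$, and the same rescaling gives $B(y_l)\le\lambda_l$.

By (4), every $l\in\mathcal L^+$ and $m\in\mathcal L^-$ now satisfy

$$
y_l-y_m\le(\rho-1)\big[(y_l+\beta)\lambda_l+(y_m+\beta)\lambda_m\big],
$$

the case $y_l\le y_m$ being trivial. Multiply by $\omega_l\omega_m/W$ and sum over all pairs. The weights sum to $W$ on each of the two sets, so (9) and (10) give $C(s)-C_0\le(\rho-1)C_0$. ∎

The next proposition shows that no other strategy has a better guarantee.

**Proposition 4.** Let $y>z>0$, and let $g_1,g_2\in\mathcal F$ satisfy

$$
g_1(y+1)-g_1(y)=1=g_2(z)-g_2((1-\theta)z+1).
$$

There is an admissible instance on three nodes with

$$
R\ge1+\frac{y-z}{(y+\beta)g_1(y)+(z+\beta)g_2(z)}.
$$

*Proof.* Use the nodes $1,2,3$ and the following links and demands.

| Link and O/D pair | Latency | Demand | Autonomy fraction |
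|---|---|---|---|
| $(1,2)$ | $g_1(f^a+f^h)$ | $y$ | $\alpha_+$ |
| $(2,3)$ | $g_2(\mu f^a+f^h)$ | $z$ | $\alpha_+$ |
| $(1,3)$ | $c:=g_1(y)+g_2(z)$ | $\beta$ | $\alpha_-$ |

Sending each demand over its direct link is a baseline, so

$$
C_0=(y+\beta)g_1(y)+(z+\beta)g_2(z).
$$

Pair $(1,3)$ has exactly one unit of human-driven flow. Take any strategy. Suppose that $\sigma$ units of autonomous flow and $\tau\le1$ units of human-driven flow of this pair pass through node 2. The first two links then have latencies

$$
e_1=g_1(y+\sigma+\tau),\qquad e_2=g_2((1-\theta)z+\mu\sigma+\tau).
$$

We claim that $e_1+e_2\ge c$. If $\tau<1$, this is the equilibrium condition for the drivers on the direct link. If $\tau=1$, it follows from $e_1\ge g_1(y)+1$ and $e_2\ge g_2(z)-1$.

We also claim that $e_1\ge g_1(y)+1$. This is immediate if $\sigma+\tau\ge1$. Otherwise $\mu\sigma+\tau<1$, so $e_2\le g_2(z)-1$, and the first claim gives the second.

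Every car of pair $(1,3)$ has latency at least $c$. Therefore

$$
\begin{aligned}
C(s)&\ge(y-z)e_1+z(e_1+e_2)+\beta c\\
&\ge(y-z)(g_1(y)+1)+(z+\beta)c=C_0+y-z. \qquad ∎
\end{aligned}
$$

Optimizing over $y,z,g_1,g_2$ matches the two propositions. If there is no valid choice, then $\rho=1$, which a single constant link attains. We have proved the following.

**Theorem 1.** Over all admissible instances,

$$
\sup R=\sup\frac{C(\mathrm{MIMIC})}{C_0}=\rho.
$$

Both suprema are unchanged if the network is restricted to at most three nodes.

**Corollary 1.** For affine delay functions with nonnegative coefficients,

$$
\rho=1+(1-\alpha_-)\frac{q-1}{q+3},\qquad q=\sqrt{1+\beta\theta}.
$$

For a common autonomy fraction $\alpha$, this is (1), and its supremum over $\alpha$ and $\mu$ is $(6+2\sqrt3)/9\approx1.0516$. With unrestricted fractions, its supremum over $\mu$ is $(2+4\sqrt2)/7\approx1.0938$.

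*Proof.* Here $A(y)=y$. Also $B(z)=z/(\theta z-1)$ for $z>1/\theta$, and $B(z)=\infty$ otherwise. Let

$$
\varepsilon=\frac{q-1}{\beta(q+3)}=\frac{\theta}{(q+1)(q+3)},\qquad K=\frac{4(q+1)}{\theta(q+3)}.
$$

Maximizing a quadratic gives $y-\varepsilon y(y+\beta)\le K$, with equality at $y=2(q+1)/\theta$. For $v=\theta z-1>0$, the Cauchy–Schwarz inequality gives

$$
z+\varepsilon(z+\beta)B(z)=\frac{(1+v)\big((q+2)^2+q^2/v\big)}{\theta(q+1)(q+3)}\ge K.
$$

Equality holds at $v=q/(q+2)$, where $z=2(q+1)/((q+2)\theta)$ is smaller than the maximizing $y$. Hence the supremum in (4) is $\varepsilon$.

For a common fraction, $q^2=(1-\alpha\mu)/(1-\alpha)$, which gives (1). As $\mu\to0$, the value $\varepsilon$ increases to $(q-1)/(q^2(q+3))$ with $q^2=1/(1-\alpha)$. This is largest at $q=\sqrt3$, that is, at $\alpha=2/3$. For unrestricted fractions, take $\alpha_-=0$ and $\alpha_+=1$, so that $q=\sqrt{2-\mu}$. ∎

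**Corollary 2.** For polynomials of degree at most $p$ with nonnegative coefficients, $\rho$ is given by (4) with

$$
A(y)=\frac1{(1+1/y)^p-1},\qquad B(z)=\frac1{1-(1-\theta+1/z)^p}\quad(z>1/\theta),
$$

and $B(z)=\infty$ for $z\le1/\theta$. For fixed $\theta$ and $\beta$, as $p\to\infty$,

$$
\rho=(1+o(1))\,\frac{\theta}{1+\beta\theta}\cdot\frac p{\ln p}.
$$

*Proof.* Such polynomials satisfy $g(cv)\le c^pg(v)$ for $c\ge1$ and $g(cv)\ge c^pg(v)$ for $0\le c\le1$. Equality holds for multiples of $v^p$. This gives $A$ and $B$.

Fix $\eta>0$. The denominator in (4) is at least $1/\theta+\beta$. So for $y\le(1+\eta)p/\ln p$, the quotient is at most $(1+\eta)p/((1/\theta+\beta)\ln p)$. For larger $y$, it is at most

$$
1/A(y)\le \exp(p/y)\le p^{1/(1+\eta)}=o(p/\ln p).
$$

Conversely, take $y=p/\ln p$ and fix $z>1/\theta$. Then $(1+1/y)^p\sim p$, so $(y+\beta)A(y)\to0$, while $B(z)\to1$. The quotient is therefore asymptotic to $p/((z+\beta)\ln p)$. Now let $z$ decrease to $1/\theta$. ∎

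The affine guarantee of MIMIC is uniform in $\mu$. SCALE has no such guarantee.

**Proposition 5.** For all $\alpha,\mu\in(0,1)$, there is an affine instance with common autonomy fraction $\alpha$ and degrees of asymmetry in $[\mu,1]$ in which

$$
C(\mathrm{SCALE})\ge\frac{\alpha^3(1-\alpha)}{6\sqrt\mu}\,C_0.
$$

*Proof.* Two origins have a common destination and demands $1$ and $\sqrt\mu$. They have private links to the destination, with constant latencies $2/\alpha$ and $(1-\alpha)/\sqrt\mu$ respectively. Each origin also has a zero-latency link to a hub. A shared link of latency $f^a+f^h/\mu$ joins the hub to the destination. The private links show that $C_0\le2/\alpha+1-\alpha\le3/\alpha$.

Put the autonomous cars of the first origin on the shared link, and all other cars on their private links. This costs at most $1+2(1-\alpha)/\alpha$. Every optimum therefore sends at least $\alpha/2$ of the first demand over the shared link, and SCALE sends at least $\alpha^2/2$ there.

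The induced latency of the shared link is at least $(1-\alpha)/\sqrt\mu$. Indeed, either some human drivers of the second origin use their private link, or all $(1-\alpha)\sqrt\mu$ of them use the shared one. Hence $C(\mathrm{SCALE})\ge\alpha^2(1-\alpha)/(2\sqrt\mu)$. ∎

We close this section by comparing (1) with expected values and earlier bounds.

a) The factor tends to $1$ as $\mu\to1$ or $\alpha\to1$. In both limits, the planner can reproduce the baseline flow without increasing any latency.

b) For small $\alpha$, it is $1+\alpha(1-\mu)/8+O(\alpha^2)$. Unavoidable harm is thus a first-order effect of introducing autonomous cars.

c) At $\alpha=2/3$ and $\mu=1/3$, the factor in (2) is $4$ and the bound of [4] is $5/3$. The exact value is about $1.039$.

## V. Networks with a Single O/D Pair

There is now one O/D pair $(o,d)$, with autonomy fraction $\alpha$. Every path is available to every autonomous car, so the planner also decides which routes remain human-driven. The lower bounds in this section therefore hold even for the wider class of strategies in [4], which fixes only the total autonomous demand.

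### A. Affine latencies

We build a network of parallel roads in which any two roads used by human drivers exhibit Braess's paradox. Any third road that carries autonomous cars serves as the bridge.

**Theorem 2.** Let $0<\mu<1$ and $0<\eta\le1/2$. There is an acyclic network with a single O/D pair, affine latencies and degrees of asymmetry in $\{\mu,1\}$ such that $R>1$ for every $\alpha\in[\eta,1-\eta]$.

*Proof.* **The network.** Choose an integer $k>2/\eta$, and put $T=3k+1$ and $L=(2k+1)T$. The demand is $k$. Each node has a *time* and a *height*. The origin has time $0$ and height $0$, and the destination has time $L$ and height $2k+2$. The *duration* of a link is the increase in time along it.

A *step* is a sequence of three links, each of duration $1$. The first and third are *rising* links, which increase the height by $1$ and have latency $f^a+f^h$. The second is a *sensitive* link, which preserves the height and has latency

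$$
1-\varepsilon+\varepsilon(\mu f^a+f^h).
$$

Here $\varepsilon\in(0,1)$ will be small. A *climb* is a sequence of steps.

There are $k$ internally disjoint paths $P_1,\dots,P_k$ from $o$ to $d$, called *roads*. Road $m$ consists of the following, in order:

1. a flat link at height $0$, ending at time $mT$;
2. a first climb, from height $0$ to height $2m$;
3. a flat link, ending at time $(k+m)T$;
4. a second climb, from height $2m$ to height $2k+2$;
5. a flat link to $d$.

Every climb lasts less than $T$, and its sensitive links lie at the odd heights that it crosses. Finally, add a *ramp* from each node to every node that is strictly later and strictly lower. Flat links and ramps have constant latency equal to their duration. The network is acyclic because time increases along every link.

With one unit of human-driven flow on each road, every link has latency equal to its duration, and every path from $o$ to $d$ has latency $L$. This flow is a baseline, and $C_0=kL$.

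**A harmless strategy must stay near the baseline.** Let $f=s+t$. A rising link has latency $1+(f_l-1)$, and a sensitive link has latency at least $1-\varepsilon$. There are $k(k+1)$ sensitive links, each with flow at most $k$. Summing durations along paths gives

$$
C(s)\ge kL+\sum_{\text{rising}}f_l(f_l-1)-k^2(k+1)\varepsilon.
$$

The net height gained by the whole flow is $k(2k+2)$, which is also the number of rising links. Each ramp descends by at least $1$, so $\sum_{\text{rising}}(f_l-1)\ge\sum_{\text{ramps}}f_l$. Hence

$$
C(s)-C_0\ge\sum_{\text{rising}}(f_l-1)^2+\sum_{\text{ramps}}f_l-k^2(k+1)\varepsilon. \tag{11}
$$

Suppose that no $\varepsilon$ gives the required network. Then along a sequence $\varepsilon\to0$, there are fractions $\alpha\in[\eta,1-\eta]$ and strategies with $C(s)\le C_0$. Pass to a subsequence on which $\alpha$ and the path flows $s,t$ converge. By (11), the limit uses no ramps and puts one unit on each road.

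Each class has total flow at least $k\eta>2$ in the limit. We can therefore choose roads $i<j$ with positive limiting human-driven flow, and a third road $m$ with positive limiting autonomous flow. Far enough along the sequence, two facts hold:

- Both $P_i$ and $P_j$ are shortest paths. Call their latency $L'$.
- Every sensitive link of road $m$ has load less than $1$, and hence latency less than $1$.

**Such a strategy makes every car slower than $L$.** Consider the path that begins on road $i$ and traverses the first climb of $i$, the first climb of $j$, the second climb of $i$ and the second climb of $j$, then ends on road $j$. These climbs start at times

$$
iT<jT<(k+i)T<(k+j)T.
$$

They are joined by three ramps, which descend from $2i$ to $0$, from $2j$ to $2i$, and from $2k+2$ to $2j$. Replace one of these by a ramp, a sensitive link $l^*$ of road $m$, and another ramp, as follows.

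| Case | Climb containing $l^*$ | Height of $l^*$ | Ramp replaced |
|---|---|---|---|
| $i<m<j$ | first, starting at $mT$ | $1$ | first |
| $m>j$ | first, starting at $mT$ | $2i+1$ | second |
| $m<i$ | second, starting at $(k+m)T$ | $2i+1$ | second |

In each case, $l^*$ lies strictly between the ends of the replaced ramp in both time and height. So the two new ramps exist. Call the resulting path $Q$.

The nonconstant links of $Q$ are exactly those of $P_i$, those of $P_j$, and $l^*$. On every path, the latency minus $L$ is the sum, over its nonconstant links, of latency minus duration. Therefore

$$
e_Q-L=2(L'-L)+(e_{l^*}-1).
$$

Since $e_Q\ge L'$, we obtain $L'-L\ge1-e_{l^*}>0$. Every car has latency at least $L'$, so $C(s)\ge kL'>C_0$. This is a contradiction. ∎

### B. Polynomial latencies

With steeper delays, a single pair is as bad as many pairs, up to a factor depending only on $\alpha$ and $\mu$. The construction uses ladders similar to the generalized Braess graphs of [17]. An expander ensures that the planner cannot neutralize all the ladders at once.

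**Theorem 3.** Let $\alpha,\mu\in(0,1)$ and $\gamma=\min\{\alpha,1-\alpha\}$. For every sufficiently large integer $p$, there is an acyclic single-pair network with degrees of asymmetry in $\{\mu,1\}$, whose delay functions are constants or $v^p$, such that

$$
R\ge10^{-6}\,\gamma^2(1-\mu)\,\frac p{\ln p}.
$$

Together with Corollary 2, this shows that the single-pair worst case is $\Theta(p/\ln p)$ for fixed $\alpha$ and $\mu$.

*Proof.* Put $c=\gamma(1-\mu)/112$, and let $k$ be the largest even integer not exceeding $cp/\ln p$. For large $p$, we have $k\ge cp/(2\ln p)$ and

$$
\xi:=k(k^{2/p}-1)\le\frac{4k\ln p}{p}\le\frac{\gamma(1-\mu)}{28}. \tag{12}
$$

**The network.** The demand is $k$. Take $k$ internally disjoint roads $P_m$, indexed by the vertices of the graph in Proposition 2. Each road alternates between seven *bottlenecks* and six *rungs*, starting with a bottleneck. Bottlenecks have latency $(f^a+f^h)^p$.

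The rungs in the same position on all roads form a *stage*. Index the six stages by a choice of one of the three matchings and one side of the bipartition. In a given stage, roads on the chosen side have a *constant* rung, of latency $1$. The other roads have a *sensitive* rung, of latency $(\mu f^a+f^h)^p$.

Order the rungs of the stage so that each constant rung is immediately followed by its partner in the chosen matching. Join the tail of each rung to the tail of the next, and its head to the head of the next, by zero-latency *connectors*.

Every path from $o$ to $d$ has seven bottlenecks and six rungs. One unit of human-driven flow on each road is therefore a baseline, with $C_0=13k$. We will show that every strategy satisfies

$$
C(s)\ge\gamma k^2/288. \tag{13}
$$

This gives $R\ge\gamma k/3744$, which implies the theorem. In proving (13), we may assume $C(s)\le k^2$.

**Most flow stays on the roads.** The assumption implies that each bottleneck carries at most $k^{2/p}=1+\xi/k$. Each of the seven layers of bottlenecks carries $k$ in total. So any $i$ bottlenecks in a layer together carry between $i-(k-i)\xi/k$ and $i+i\xi/k$.

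Apply flow conservation to the first $i$ rungs of a stage. It shows that the two connectors leaving the $i$th rung carry at most $\xi$ together. Consequently, every rung carries at most $1+2\xi$. Also, at least $1-\xi$ enters each road at $o$, and at most $\xi$ leaves it in each stage. Thus

$$
s_{P_m}+t_{P_m}\ge1-7\xi\ge1-\gamma/4. \tag{14}
$$

**Some stage alternates between the two classes.** Let

$$
H=\{m:t_{P_m}>0\},\qquad M=\{m:s_{P_m}\ge\gamma/4\}.
$$

By (14), a road outside $H$ carries at least $1-\gamma/4$ autonomous flow, and so belongs to $M$. A road outside $M$ carries at least $1-\gamma/2$ human-driven flow. Each class has demand at most $(1-\gamma)k$, and $(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. It follows that $|H|,|M|\ge\gamma k/2$.

Choose $S$ with $M^c\subseteq S\subseteq H$ and with $|S|$ as close to $k/2$ as possible. Both $S$ and $S^c\subseteq M$ then have at least $\gamma k/2$ elements. By (3), at least $\gamma k/24$ edges leave $S$.

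Assign each of these edges to the stage indexed by its matching and by the side of its end in $S$. Some stage receives $J\ge\gamma k/144$ edges. That stage has $J$ constant rungs on roads in $H$, each immediately followed by a sensitive rung on a road in $M$. By (12), each of these sensitive rungs has load at most

$$
1+2\xi-(1-\mu)\gamma/4\le1-(1-\mu)\gamma/8.
$$

Its latency is therefore at most $1/2$ for large $p$.

**The alternations add up.** List these constant rungs in stage order as $(a_1,b_1),\dots,(a_J,b_J)$. Let $\pi(v)$ be the least latency of a path from $o$ to node $v$. Roads in $H$ are shortest paths, so $\pi(b_n)=\pi(a_n)+1$.

From $a_n$, one can reach $b_{n+1}$ using only connectors and the sensitive rung that follows $(a_n,b_n)$. Hence

$$
\pi(b_{n+1})\le\pi(a_n)+\tfrac12=\pi(b_n)-\tfrac12.
$$

Since $\pi(b_J)\ge1$ and $b_1$ lies on a shortest path to $d$, we get $\pi(d)\ge\pi(b_1)\ge J/2$. Every car has latency at least $\pi(d)$, so $C(s)\ge kJ/2$. This proves (13). ∎

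### C. Series-parallel networks

A two-terminal network is *series-parallel* if it can be built from single links by series and parallel composition. We use a known monotonicity property of these networks (see [18], [19]), and include a proof of the form we need.

**Proposition 6.** Consider a single-class game on a series-parallel network, with continuous nondecreasing latencies and an equilibrium $t$ for demand $r$. For every $r'\in[0,r]$, there is an equilibrium $t'$ for demand $r'$ with $t'_l\le t_l$ on all links.

*Proof.* We use induction on the network. Single links and series compositions are immediate.

For a parallel composition, let $L_i(v)$ be the least path latency in part $i\in\{1,2\}$ at an equilibrium for demand $v$. This function is continuous, and it is nondecreasing by the induction hypothesis. Let $(r_1,r_2)$ be the split of demand under $t$. Choose $(r'_1,r'_2)$ to minimize $\sum_i\int_0^{r'_i}L_i$, subject to $0\le r'_i\le r_i$ and $r'_1+r'_2=r'$.

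Suppose that $r'_i>0$ and $L_i(r'_i)>L_j(r'_j)$. Minimality forces $r'_j=r_j$. Then $L_i(r_i)>L_j(r_j)$ and $r_i>0$, contradicting the equilibrium condition for $t$. So the new split satisfies the equilibrium condition, and we apply the induction hypothesis to each part. ∎

**Theorem 4.** Consider a series-parallel network whose terminals are its only O/D pair, and let $0\le\alpha<\alpha'\le1$. For every strategy $s$ at fraction $\alpha$ with induced flow $t$, there is a strategy $s'$ at fraction $\alpha'$ with an induced flow $t'$ such that no total link flow changes and no link latency increases. In particular, the optimal Stackelberg cost is nonincreasing in $\alpha$, and $R\le1$.

*Proof.* Define single-class latencies

$$
\tilde g_l(v)=g_l\big(\mu_ls_l+v+\mu_l\max\{t_l-v,0\}\big).
$$

They are continuous, and they are nondecreasing because $\mu_l\le1$. The flow $t$ is an equilibrium for them. Proposition 6 gives an equilibrium $t'$ for the smaller human-driven demand at fraction $\alpha'$, with $t'_l\le t_l$.

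Put $s'_l=s_l+t_l-t'_l$. This is a nonnegative flow of the required value in an acyclic network, so it decomposes into paths and defines a strategy. Finally,

$$
e_l(s'_l,t'_l)=\tilde g_l(t'_l)\le\tilde g_l(t_l)=e_l(s_l,t_l).
$$

The first equality shows that $s'$ induces $t'$, and the inequality compares the latencies. Taking $\alpha=0$ gives $R\le1$. ∎

## VI. Conclusion and Future Work

Central routing does not eliminate the paradox of vehicle autonomy. We determined the worst-case harm that it leaves, and showed that keeping autonomous cars on their old routes is optimal in the worst case. For affine latencies, the harm is below $5.2\%$ with a common autonomy fraction and below $9.4\%$ otherwise. For polynomial delays, it grows like $p/\ln p$, even with a single O/D pair. The lower bounds rely on the assumption, shared with [4], that the planner controls routes but not headways. A planner who could also switch platooning off could reproduce the baseline exactly.

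Two questions remain open. We have not determined the exact worst-case factor for affine networks with a single O/D pair; Theorems 1 and 2 place it above $1$ and at most (1). It would also be useful to characterize all single-pair topologies on which harm can always be avoided, a class that includes the series-parallel networks.
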